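\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\DLCA}{\mathrm{DLCA}}
\newcommand{\DLCAC}{\mathrm{DLCAC}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\best}{\mathsf{best}}
\newcommand{\df}{=_{\mathit{def}}}

\begin{document}

\title{Eliminating Belief and Desire Revision:\\
Exponential with Three Variables,\\ Quasi-Polynomial with Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lorini's logic of cognitive attitudes has operators for the radical and the conservative revision of beliefs and desires. His reduction axioms eliminate them at exponential cost. We show that this cost is unavoidable over the class of all models, already when one agent repeats one fixed revision. It remains unavoidable if the static language is enriched with the complement of arbitrary programs, or replaced by three-variable first-order logic. A fourth variable removes the exponential growth. For a fixed set of agents, every dynamic formula has a four-variable equivalent of quasi-polynomial length, and the formulas of our lower bound have one of linear length.
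\end{abstract}

\section{Introduction}

Dynamic logics of belief and preference change are usually axiomatized by reduction \cite{vB,vBL,LCC}. One chooses a static language that can describe the result of each change, and rewrites dynamic formulas into it. Lorini \cite{Lorini} does this for agents who have both a plausibility ordering and a desirability ordering. His static logic $\DLCA$ has nominals, and builds programs from the orderings and their complements by composition, union, intersection, converse and test. Its extension $\DLCAC$ adds radical and conservative revision of beliefs and of desires. A mapping $\mathit{red}$ eliminates these four operators \cite[Section 6.3]{Lorini}.

The mapping can produce exponentially long formulas. Think of a vehicle that repeatedly revises its beliefs by an input referring to the situations it currently finds most plausible. To describe the new ordering, $\mathit{red}$ copies the description of the old one for each such reference. One may hope to avoid the copies, because programs can merge repeated subformulas: $\langle\pi\rangle\varphi\vee\langle\pi'\rangle\varphi$ can be written $\langle\pi\cup\pi'\rangle\varphi$. Failing that, one may hope that a slightly richer static language will do.

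Our aim is to find out how much richer it has to be. Let $\FO^m$ be first-order logic with $m$ variables. The standard translation places $\DLCA$ inside $\FO^3$. We prove that four is the least number of variables that allows an elimination of subexponential length over all models.
\begin{itemize}
\item For each of the four operators $\circ$ there are one-agent static formulas $\theta$ and $\gamma$ such that every $\FO^3$-equivalent of $[\circ\,\theta]^k\gamma$ has length at least $2^k$ (Theorem~\ref{thm:lower}). The bound also holds with any number of variables, provided that each block of quantifiers leaves at most two of them free. With two agents and $\DLCA$ as the target, an exponential bound holds over finite models too (Proposition~\ref{prop:finite}).
\item For a fixed set of agents, every $\DLCAC$-formula of length $n$ has an $\FO^4$-equivalent of length $2^{O(\log^4 n)}$. For fixed static $\theta$ and $\gamma$, the formula $[\circ\,\theta]^k\gamma$ has one of length $O(k)$ (Theorem~\ref{thm:upper}).
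\end{itemize}

The closest earlier results concern public announcements. Lutz \cite{Lutz} proved that they make epistemic logic exponentially more succinct, and French, van der Hoek, Iliev and Kooi \cite{French} extended this to models based on equivalence relations. The target in those results is basic modal logic. That language is so poor at sharing subformulas that even bi-implication yields an exponential gain over it \cite{BKS}. Our lower bound allows every Boolean connective and every operation of the calculus of relations. Its target $\FO^3$ is in fact exponentially more succinct than that calculus \cite{UN}.

Grohe and Schweikardt \cite{GS} proved that $\FO^4$ is exponentially more succinct than $\FO^3$, and Vinall-Smeeth \cite{VS} obtained such gaps for larger numbers of variables. We do not claim the gap itself as new. What we show is that revision, which only moves a set of worlds within an ordering, already causes exponential growth in $\FO^3$, and that no combination of revisions does so in $\FO^4$. With an unbounded number of variables, nested definitions can be unfolded with polynomial growth on structures with at least two elements, by arranging that each definition is used only once \cite{FR,Avigad}. Our upper bound builds on this classical idea.

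Section~\ref{sec:logic} recalls the logics. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and the upper bound, and are independent of each other. Section~\ref{sec:concl} lists what remains open.

\section{Cognitive Attitudes and their Change}\label{sec:logic}

We follow \cite{Lorini}. Fix a finite non-empty set $\Agt$ of agents, and countably infinite sets of atomic propositions and of nominals. Throughout, $i$ ranges over $\Agt$ and $\tau$ over $\{P,D\}$.

\begin{definition}[Multi-agent cognitive model]
A model consists of a set $W$ of worlds, equivalence relations $\equiv_i$, preorders $\preceq_{i,\tau}$ and a valuation of the propositions and nominals. Each $\preceq_{i,\tau}$ is contained in $\equiv_i$ and is total on each class of $\equiv_i$. Every world satisfies some nominal, and no nominal holds at two worlds.
\end{definition}

We read $w\preceq_{i,P}v$ as ``$v$ is at least as plausible as $w$'', and $w\preceq_{i,D}v$ as ``$v$ is at least as desirable as $w$''. The language of $\DLCAC$ is given by
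\begin{align*}
\pi &::= {\equiv_i}\mid{\preceq_{i,\tau}}\mid{\preceq^\sim_{i,\tau}}\mid \pi;\pi\mid\pi\cup\pi\mid\pi\cap\pi\mid-\pi\mid\varphi?\\
\varphi &::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\pi]\varphi\mid[\Uparrow_{i,\tau}\varphi]\varphi\mid[\uparrow_{i,\tau}\varphi]\varphi,
\end{align*}
where $p$ is a proposition or a nominal. The program $\preceq^\sim_{i,\tau}$ denotes ${\equiv_i}\setminus{\preceq_{i,\tau}}$, the program $-\pi$ denotes the converse of $\pi$, and the other static constructs have their usual meaning. We use the abbreviations
\[
{\approx_{i,\tau}}\df{\preceq_{i,\tau}}\cap-{\preceq_{i,\tau}},\qquad
{\prec_{i,\tau}}\df{\preceq_{i,\tau}}\cap-{\preceq^\sim_{i,\tau}},\qquad
{\succ_{i,\tau}}\df-{\prec_{i,\tau}}.
\]
In $[\circ\,\varphi]\psi$, we call $\varphi$ the \emph{input} and $\psi$ the \emph{scope} of the revision operator $\circ$. Formulas without revision operators are \emph{static}, and form the language of $\DLCA$. The \emph{length} $|\varphi|$ of a formula is the number of nodes of its syntax tree.

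\begin{definition}[Revision]\label{def:rev}
To lift a set $X\subseteq W$ in $\preceq_{i,\tau}$ is to put, inside each class of $\equiv_i$, the worlds in $X$ strictly above the others, keeping the old ordering within both parts. The formula $[\circ\,\varphi]\psi$ holds at $w$ if $\psi$ holds at $w$ after the truth set of $\delta_\circ(\varphi)$ has been lifted in the ordering named by $\circ$, where
\[
\delta_{\Uparrow_{i,\tau}}(\varphi)=\varphi,\quad
\delta_{\uparrow_{i,P}}(\varphi)=\varphi\wedge[\prec_{i,P}]\neg\varphi,\quad
\delta_{\uparrow_{i,D}}(\varphi)=\neg(\neg\varphi\wedge[\succ_{i,D}]\varphi).
\]
\end{definition}

Thus radical revision $\Uparrow$ promotes all $\varphi$-worlds. Conservative revision $\uparrow$ promotes the most plausible $\varphi$-worlds, or demotes the least desirable $\neg\varphi$-worlds. The reduction of \cite{Lorini} gives the following estimate.

\begin{proposition}\label{prop:red}
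Every formula of length $n$ has a static equivalent of length $2^{O(n)}$.
\end{proposition}
\begin{proof}
Let $\varphi$ and $\psi$ be static, let $\delta=\delta_\circ(\varphi)$, and let $\sigma$ be the program $(\delta?;{\equiv_i};\delta?)\cup(\neg\delta?;{\equiv_i};\neg\delta?)$. The revised ordering and its complement are denoted by
\[
({\preceq_{i,\tau}}\cap\sigma)\cup(\neg\delta?;{\equiv_i};\delta?)
\quad\text{and}\quad
({\preceq^\sim_{i,\tau}}\cap\sigma)\cup(\delta?;{\equiv_i};\neg\delta?).
\]
Substituting these programs in $\psi$ gives a static equivalent of $[\circ\,\varphi]\psi$ of length at most $c|\varphi||\psi|$, for a constant $c\geq2$. Eliminating innermost operators first, we obtain the bound $c^n$ by induction.
\end{proof}

We regard a model as a first-order structure with equality, binary predicates $\equiv_i$ and $\preceq_{i,\tau}$, and a unary predicate for each proposition and nominal. A first-order formula $\alpha(x)$ is \emph{equivalent} to $\varphi$ if the two define the same set of worlds in every model. By the \emph{atoms} of $\alpha$ we mean its occurrences of atomic formulas. The next fragment is named by analogy with the one-dimensional fragment of \cite{HK}.

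\begin{definition}[Two-dimensional formula]
Atomic formulas are two-dimensional. Let $\alpha_1,\dots,\alpha_r$ be two-dimensional, with $r\geq1$, let $\beta$ be any $r$-ary Boolean connective, and let $\bar z$ be a possibly empty list of variables. If $\exists\bar z\,\beta(\alpha_1,\dots,\alpha_r)$ has at most two free variables, then it is two-dimensional.
\end{definition}

In $\FO^3$, a subformula that begins with a quantifier has at most two free variables. So every $\FO^3$-formula $\alpha(x)$ can be written as a two-dimensional formula with the same number of atoms. The standard translation turns a static formula of length $n$ into a two-dimensional formula with at most $2n$ atoms. This remains true if we allow the complement of every program, and arbitrary Boolean connectives on formulas and programs.

\section{Lower Bound for Three Variables}\label{sec:lower}

Fix $k\geq1$. We build a model that encodes a graph with edge colours $0,\dots,k$, of which only colour $0$ is recorded in the orderings. Each revision uncovers one more colour, whereas a two-dimensional formula needs twice as many atoms to do so.

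\subsection{Coloured Orders}

\begin{definition}[Coloured order]
A coloured order is a linearly ordered set of vertices in which some two-element subsets, or pairs, have one colour from $\{0,\dots,k\}$. A $t$-cap of a pair $e$ consists of three further vertices such that, among these five vertices, all nine pairs other than $e$ have colour $t$. The coloured order is admissible if, for every $t<k$, no pair of colour $t+1$ has a $t$-cap.
\end{definition}

The finite admissible coloured orders are closed under substructures. Any two of them can be amalgamated over a common, possibly empty, substructure: extend the two orders to a linear order of the union and leave the new pairs uncoloured. A forbidden configuration has all its pairs coloured, so it would lie within one of the two sides. By Fra\"iss\'e's theorem \cite[Section 7.1]{Hodges}, there is therefore a countable admissible coloured order $G$ with the following property.
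\begin{description}
\item[(Ext)] If $E$ is a finite admissible coloured order, then every embedding of a possibly empty substructure of $E$ into $G$ extends to an embedding of $E$ into $G$.
\end{description}
In particular, $G$ has pairs of every colour, and uncoloured pairs. Each colour determines the next one.

\begin{lemma}\label{lem:cap}
For $t<k$, a pair of $G$ has colour $t+1$ if and only if it has no $t$-cap.
\end{lemma}
\begin{proof}
One direction is admissibility. Suppose that $e$ does not have colour $t+1$. Add three new vertices to $e$ and give the nine new pairs colour $t$. The result is admissible, since its caps can only be $t$-caps and no pair has colour $t+1$. By (Ext), $e$ has a $t$-cap in $G$.
\end{proof}

\begin{definition}[$t$-map]
A $t$-map is a strictly increasing map $f$ from a finite subset of $G$ into $G$ such that, for each $u\leq t$, a pair $e$ in its domain has colour $u$ if and only if $f(e)$ has colour $u$.
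\end{definition}

The next lemma is the source of the doubling. It rests on the fact that two sets of four vertices cannot cover all pairs among five vertices.

\begin{lemma}\label{lem:transfer}
Let $F\subseteq G$ be finite, and let $B_0,\dots,B_r\subseteq F$ have at most four elements each. Let $t_1,\dots,t_r\leq t$ be natural numbers, at most one of which equals $t$. Then every $t$-map $f$ on $B_0$ extends to a strictly increasing map $g:F\to G$ whose restriction to $B_j$ is a $t_j$-map for every $j\geq1$.
\end{lemma}
\begin{proof}
Define a coloured order $E$ on the ordered set $F$ as follows.
\begin{itemize}
\item A pair $e\subseteq B_0$ gets the colour of $f(e)$, or no colour if $f(e)$ has none.
\item A pair $e\subseteq B_j$, $j\geq1$, whose colour in $G$ is at most $t_j$ keeps that colour.
\item All other pairs are uncoloured.
\end{itemize}
The first two clauses agree where both apply, because $f$ is a $t$-map. For the same reason,
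\begin{equation}\label{eq:low}
\text{a pair of colour $u\leq t$ in $E$ has colour $u$ in $G$.}
\end{equation}

We show that $E$ is admissible. Suppose that a pair of colour $u+1$ has a $u$-cap in $E$. Since $G$ is admissible, (\ref{eq:low}) gives $u\geq t$. So there are five vertices whose ten pairs all have colour at least $t$. One of them, say $a$, lies outside $B_0$. The four pairs containing $a$ are then coloured by the second clause, so each lies in a set $B_j$ with $t_j=t$. There is at most one such $j$. Hence $B_j$ contains all five vertices, which is impossible.

By construction, $f$ embeds the restriction of $E$ to $B_0$ into $G$. By (Ext), it extends to an embedding $g$ of $E$. By the second clause and (\ref{eq:low}), the colours up to $t_j$ on $B_j$ are the same in $E$ and in $G$. So $g$ is a $t_j$-map on $B_j$.
\end{proof}

\subsection{Uncovering Colours by Revision}

We work with one agent and omit her index. If there are other agents, all their relations are taken to be universal.

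\begin{definition}[The models $M_t$]\label{def:model}
The worlds are the triples $(a,b,j)$ with $a<b$ in $G$ and $j\in\{0,1,2\}$. We say that these three worlds belong to the pair $\{a,b\}$. We call $(a,b,0)$ an end located at $a$, $(a,b,1)$ an end located at $b$, and $(a,b,2)$ a handle. The colour of a handle is the colour of its pair.

For $0\leq t\leq k$, the model $M_t$ has these worlds, the relation $\equiv$ is universal, and all propositions are false. The ordering $\preceq_D$ compares $(a,b)$ lexicographically and ignores $j$. The levels of $\preceq_P$ are, from bottom to top:
\begin{enumerate}
\item one level for each vertex $a$, in the order of $G$, consisting of the ends located at $a$;
\item one level consisting of the handles that have none of the colours $0,\dots,t$;
\item the handles of colour $0$, then those of colour $1$, and so on up to $t$.
\end{enumerate}
\end{definition}

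The choice of nominals is left open for now, since the following formulas contain none. Put
\begin{align*}
\mathsf{lo}&\df[{\approx_D}\cap{\succ_P}]\bot, &
\mathsf{hd}&\df[{\approx_D}\cap{\prec_P}]\bot,\\
\mathsf{hi}&\df\neg\mathsf{lo}\wedge\neg\mathsf{hd}, &
\best&\df[\prec_P]\bot.
\end{align*}
In $M_t$, the formulas $\mathsf{lo}$, $\mathsf{hi}$ and $\mathsf{hd}$ define the worlds with $j=0$, $1$ and $2$, and $\best$ defines the handles of colour $t$. Next, put
\begin{align*}
\varepsilon_0&\df{\approx_D};\mathsf{lo}?;{\approx_P},\qquad\qquad
\varepsilon_1\df{\approx_D};\mathsf{hi}?;{\approx_P},\\
\eta&\df((-\varepsilon_0);\best?;\varepsilon_1)\cup((-\varepsilon_1);\best?;\varepsilon_0),\\
\nu&\df(\varepsilon_0;\eta)\cap(\varepsilon_1;\eta),\\
\mu&\df(\nu;-\varepsilon_0)\cap(\nu;-\varepsilon_1),\\
\theta&\df\mathsf{hd}\wedge[(\mu;\best?;\nu)\cap\nu]\bot.
\end{align*}
None of these expressions depends on $k$.

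\begin{lemma}\label{lem:step}
Let $\circ$ be $\Uparrow_P$ or $\uparrow_P$. Then $[\circ\,\theta]^k\best$ holds in $M_0$ exactly at the handles of colour $k$.
\end{lemma}
\begin{proof}
Let $t<k$, and call two vertices \emph{adjacent} if they form a pair of colour $t$. In $M_t$ the programs have the following meanings.
\begin{itemize}
\item $\varepsilon_0$ leads from a world of a pair to the ends located at its smaller vertex, and $\varepsilon_1$ to the ends located at its larger vertex.
\item $\eta$ relates two ends if and only if their locations are adjacent.
\item $\nu$ leads from a world of a pair $e$ to the ends whose location is adjacent to both vertices of $e$.
\item $\mu$ leads from a world of $e$ to the worlds of those pairs $e'$ whose two vertices are both adjacent to both vertices of $e$.
\end{itemize}
So $(\mu;\best?;\nu)\cap\nu$ has a successor at a world of $e$ if and only if there are such a pair $e'$ of colour $t$ and a vertex adjacent to all four vertices of $e\cup e'$. This says that $e$ has a $t$-cap. By Lemma~\ref{lem:cap}, $\theta$ holds in $M_t$ exactly at the handles of colour $t+1$.

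These handles are equally plausible in $M_t$. Hence both kinds of revision lift exactly this set, and both turn $M_t$ into $M_{t+1}$. After $k$ revisions we reach $M_k$, where $\best$ defines the handles of colour $k$.
\end{proof}

\subsection{Invariance of Short Formulas}

The \emph{support} of a tuple of worlds is the union of the pairs to which they belong. A strictly increasing map $f$ on the support acts on the tuple by $f(a,b,j)=(f(a),f(b),j)$.

\begin{lemma}\label{lem:inv}
Let $M$ be a model on the worlds of Definition~\ref{def:model}, and let $\alpha$ be a two-dimensional formula with $s$ atoms. Suppose that each predicate occurring in $\alpha$ is invariant in $M$ under $0$-maps on the support of its arguments. Then, for every assignment $\bar w$ to the free variables of $\alpha$ and every $\lfloor\log_2s\rfloor$-map $f$ on the support of $\bar w$,
\[
M\models\alpha(\bar w)\quad\text{iff}\quad M\models\alpha(f(\bar w)).
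\]
\end{lemma}
\begin{proof}
We use induction on $\alpha$. The atomic case is the hypothesis, together with the injectivity of $f$ for equality.

Let $\alpha=\exists\bar z\,\beta(\alpha_1,\dots,\alpha_r)$, where $\alpha_j$ has $s_j$ atoms. Put $t=\lfloor\log_2s\rfloor$ and $t_j=\lfloor\log_2s_j\rfloor$. Then $t_j\leq t$. Since $\sum_js_j=s<2^{t+1}$, equality holds for at most one $j$.

Suppose that $\alpha(\bar w)$ holds, with witnesses $\bar v$. Let $F$ be the support of $\bar w\bar v$ and $B_0$ the support of $\bar w$. For $j\geq1$, let $B_j$ be the support of the values of the free variables of $\alpha_j$. Each of $B_0,\dots,B_r$ is the support of at most two worlds, so it has at most four elements. Let $g$ be given by Lemma~\ref{lem:transfer}. By the induction hypothesis, applying $g$ to the assignment does not change the truth value of any $\alpha_j$. Thus $g(\bar v)$ witnesses $\alpha(f(\bar w))$. For the converse, apply the same argument to $f^{-1}$.
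\end{proof}

The lower bound follows by comparing Lemmas~\ref{lem:step} and~\ref{lem:inv}.

\begin{theorem}\label{thm:lower}
Let $\circ$ be any of the four revision operators of an agent. There are static formulas $\theta_\circ$ and $\gamma_\circ$, mentioning only that agent, such that the following hold for all $k\geq1$, equivalence being taken over all models.
\begin{enumerate}
\item Every two-dimensional formula, and so every $\FO^3$-formula, equivalent to $[\circ\,\theta_\circ]^k\gamma_\circ$ has at least $2^k$ atoms.
\item Every static formula equivalent to $[\circ\,\theta_\circ]^k\gamma_\circ$ has length at least $2^{k-1}$, even if the complement of every program and all Boolean connectives are allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
The second item follows from the first by the standard translation.

For belief revision take $\theta_\circ=\theta$ and $\gamma_\circ=\best$. Let $\alpha(x)$ be two-dimensional with fewer than $2^k$ atoms. Name the countably many worlds of $M_0$ by nominals that do not occur in $\alpha$, and let the remaining nominals be false everywhere. The unary predicates of $\alpha$ are then empty. The binary predicates depend only on the indices $j$, the order of the vertices and colour $0$. So Lemma~\ref{lem:inv} applies.

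The increasing map from a pair of colour $k$ onto an uncoloured pair is a $(k-1)$-map. Therefore $\alpha$ has the same truth value at the handles of these two pairs. By Lemma~\ref{lem:step}, the formula $[\circ\,\theta]^k\best$ does not.

For desire revision, let $M_t^*$ be obtained from $M_t$ by exchanging the two orderings and reversing both. Let $\varphi^*$ be obtained from a static $\varphi$ by exchanging $P$ with $D$ and replacing each atomic program by its converse. Then $\varphi^*$ defines in $M_t^*$ the set that $\varphi$ defines in $M_t$. Both kinds of desire revision by $\neg\theta^*$ move the handles of colour $t+1$, which are equally desirable, to the bottom. So both turn $M_t^*$ into $M_{t+1}^*$. The argument above now applies to $M_0^*$, with $\theta_\circ=\neg\theta^*$ and $\gamma_\circ=\best^*$.
\end{proof}

Since $[\circ\,\theta_\circ]^k\gamma_\circ$ has length $O(k)$, Proposition~\ref{prop:red} is optimal up to the constant in the exponent.

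\subsection{Finite Models}

The model $M_0$ is infinite. With a second agent we can pass to finite models. Recall that the unary negation fragment is built from atomic formulas, including equalities, by $\wedge$, $\vee$, $\exists$ and the negation of formulas with at most one free variable. Danielski and Kiero\'nski \cite{DK} proved that if a sentence of this fragment has a model in which some designated binary predicates are equivalence relations, then it has a finite such model.

\begin{proposition}\label{prop:finite}
Let $\Agt=\{1,2\}$, and let $\circ$ be $\Uparrow_{1,P}$ or $\uparrow_{1,P}$. There are static formulas $\theta'$ and $\gamma'$ such that, for all $k\geq1$, every $\DLCA$-formula that agrees with $[\circ\,\theta']^k\gamma'$ on all finite models has length at least $2^{k-1}$.
\end{proposition}
\begin{proof}
Define a model $M'$ on the same worlds as before. The classes of $\equiv_1$ are the set of all handles and, for each vertex, the set of ends located at it. Two worlds are related by $\equiv_2$ if they belong to the same pair. Let $\mathsf{lo}$, $\mathsf{hi}$ and $\mathsf{hd}$ now be propositions with their former truth sets, and let $p$ hold at the handles of colour $0$. Define all four orderings by
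\begin{equation}\label{eq:ord}
w\preceq_{i,\tau}v\quad\text{iff}\quad w\equiv_iv\wedge(\neg p(w)\vee p(v)).
\end{equation}
Put $\gamma'=\mathsf{hd}\wedge[\prec_{1,P}]\bot$. Define $\theta'$ like $\theta$, with $\equiv_1$, $\equiv_2$ and $\gamma'$ in place of $\approx_P$, $\approx_D$ and $\best$. The programs keep the meanings listed in the proof of Lemma~\ref{lem:step}. So $[\circ\,\theta']^k\gamma'$ defines in $M'$ the handles of colour $k$. Let $\chi$ be a static equivalent of this formula without nominals, as given by Proposition~\ref{prop:red}.

Let $\psi$ be a $\DLCA$-formula of length less than $2^{k-1}$, and make its nominals false throughout $M'$. By Lemma~\ref{lem:inv}, $\psi$ and $\chi$ disagree at some world of $M'$. Translate both into first-order logic, replacing nominals by falsity, $\preceq_{i,\tau}$ according to (\ref{eq:ord}), and $\preceq^\sim_{i,\tau}$ by $x\equiv_iy\wedge p(x)\wedge\neg p(y)$. The statement that they disagree somewhere is a sentence of the unary negation fragment. So it has a finite model in which $\equiv_1$ and $\equiv_2$ are equivalence relations. Equip this structure with the orderings (\ref{eq:ord}) and with fresh nominals. The result is a finite cognitive model on which $\psi$ and $\chi$ disagree.
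\end{proof}

\section{Upper Bound for Four Variables}\label{sec:upper}

Let $\Phi$ be a formula of length $n\geq2$. We treat each $\delta_\circ$ of Definition~\ref{def:rev} as a primitive unary static connective, inserted above the input of $\circ$. This at most doubles the length, and every revision operator now simply lifts the truth set of its input. Constants may depend on $\Agt$.

The translation distinguishes two cases. If enough disjoint non-empty sets of worlds can be defined, they serve as addresses, and one ternary relation stores the whole evaluation of $\Phi$. Otherwise the revisions in $\Phi$ only rearrange a few blocks of worlds, and we can enumerate the arrangements.

\subsection{Evaluation with Few Registers}

\begin{definition}[Register program]
A register program is a finite sequence of assignments to registers holding binary relations on $W$. The value assigned is either the relation defined by an atomic formula in $x,y$, or the complement, converse, union, intersection or composition of the contents of other registers, which have been assigned earlier.
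\end{definition}

We represent a set $X$ by the relation $X\times W$. Each static construct, and the lifting of a set in an ordering, then takes a bounded number of assignments. The next lemma uses the familiar device of evaluating the larger subexpression first \cite{SU}.

\begin{lemma}\label{lem:reg}
There is a register program with $O(\log n)$ registers and $n^{O(\log n)}$ assignments that computes the truth set of $\Phi$ in every model.
\end{lemma}
\begin{proof}
An \emph{environment} is a tuple of $2|\Agt|$ registers holding the current orderings. We describe recursively how to evaluate a formula or program of length $m$ in a given environment, without changing that environment.

The nodes whose subtrees have more than $m/2$ nodes form a path starting at the root. Every subtree hanging off this path has at most $m/2$ nodes. The environment at a node $v$ of the path is determined by the revision operators that have $v$ in their scope, and the inputs of these operators hang off the path. So it can be computed by walking down from the root, with at most $m$ recursive calls.

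We evaluate the nodes of the path from the bottom up, keeping only the latest value. At a node $v$, we first recompute its environment in the way just described. We then obtain its value from the stored value and at most two further recursive calls. If $v$ is a revision whose scope hangs off the path, that scope is evaluated in a copy of the environment in which the value of the input has been lifted.

This takes $O(m^2)$ assignments and recursive calls. It needs a bounded number of registers besides those of the recursive calls, and all these calls can share their registers. The recursion has depth $O(\log n)$.
\end{proof}

\subsection{Models with Many Classes}

The following lemma is the only place where the fourth variable is used.

\begin{lemma}\label{lem:four}
Suppose that a register program with $\rho$ registers and $\ell$ assignments computes a set. Let $R=4\rho+1$, and let $C_1,\dots,C_R$ be new unary predicates. There is an $\FO^4$-formula of length $O(R\ell)$ that defines this set whenever $C_1,\dots,C_R$ partition $W$ into non-empty classes.
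\end{lemma}
\begin{proof}
Together with each relation, we maintain its converse, its complement and the complement of its converse. This takes $4\rho$ registers and $4\ell$ assignments. The only operations now needed are loading an atomic or negated atomic formula, copying, union, intersection, composition, and the dual composition $\forall z\,(r'(x,z)\vee r''(z,y))$.

All registers are stored in one ternary relation $H$. \emph{Slice} $j$ consists of the triples $(x,y,z)$ with $z\in C_j$. It \emph{holds} the relation $r$ if $H(x,y,z)\leftrightarrow r(x,y)$ for all these triples. Each register has its own slice, and one slice is spare. We start with any formula for $H$ of bounded length and transform it step by step.

Let $S(x,y,z)$ and $A(x,y,z,u)$ be quantifier-free formulas of bounded length, and put $A'=(S\wedge A)\vee(\neg S\wedge u=x)$. A \emph{move on the first coordinate} replaces $H(x,y,z)$ by
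\[
\exists u\,(A'\wedge H(u,y,z))\qquad\text{or}\qquad\forall u\,(A'\to H(u,y,z)).
\]
Outside the region $S$ this leaves $H$ unchanged. Inside $S$ it takes the disjunction, or the conjunction, of the old values $H(u,y,z)$ over all $u$ satisfying $A$. Moves on the other two coordinates are defined likewise. The formula $H(u,y,z)$ is obtained from $H(x,y,z)$ by exchanging the variables $x$ and $u$ throughout. So a move stays within $\FO^4$, uses the old formula once, and adds a bounded number of symbols.

To load a formula $\lambda(x,y)$ into slice $j$, replace $H$ by $(C_j(z)\wedge\lambda)\vee(\neg C_j(z)\wedge H)$. Copying, union and intersection are single moves on the third coordinate, in which $u$ ranges over the classes of the operands. Here we use that the classes are non-empty.

It remains to assign to $r$ the composition of $r'$ and $r''$. First copy $r'$ to $r$, perform $H(x,y,z):=H(x,x,z)$ on the slice of $r$, and intersect the result with $r''$. Now $r(x,y)$ is $r'(x,x)\wedge r''(x,y)$, which accounts for the intermediate point $x$.

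The other intermediate points are treated class by class, for $j=1,\dots,R$. If slice $j$ belongs to a register, we first copy it to the spare slice, which stands for that register until $j$ has been treated. We then perform four moves on slice $j$:
\begin{enumerate}
\item $H(x,y,z):=r'(x,y)$, on the third coordinate;
\item $H(x,y,z):=H(x,z,z)$, on the second coordinate;
\item $H(x,y,z):=r''(x,y)$ for the triples with $x=z$ only, on the third coordinate;
\item $H(x,y,z):=H(x,y,z)\wedge H(z,y,z)$, on the first coordinate.
\end{enumerate}
For $z\in C_j$ with $z\neq x$, we now have $H(x,y,z)\leftrightarrow r'(x,z)\wedge r''(z,y)$. On the slice of $r$ we perform the move
\[
H(x,y,z):=\exists u\,\big((u=z\vee(C_j(u)\wedge u\neq x))\wedge H(x,y,u)\big).
\]
It adds to $r$ the pairs $(x,y)$ with an intermediate point in $C_j\setminus\{x\}$. Finally, the displaced register, if any, is copied back to slice $j$.

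After all $R$ classes have been treated, $r$ holds the composition and the other registers are unchanged. The dual composition is obtained by exchanging disjunctive and conjunctive moves. Each assignment thus takes $O(R)$ moves. If the output is in slice $j$, the required formula is $\exists y\exists z\,(C_j(z)\wedge H(x,y,z))$.
\end{proof}

\subsection{Models with Few Classes}

Now let $C_1,\dots,C_R$ be any partition of the worlds of a model $M$, with empty classes allowed. For $L\subseteq\{1,\dots,R\}$, write $C_L=\bigcup_{j\in L}C_j$. A set \emph{splits} a class if both it and its complement meet the class.

A \emph{state} $s$ gives a total preorder on $\{1,\dots,R\}$ for each pair $(i,\tau)$. It determines a model $M^s$, in which two $\equiv_i$-related worlds are compared first by the rank of their classes in $s$, and by the ordering of $M$ in case of a tie. The orderings of $M^s$ have quantifier-free definitions of length $O(R^2)$. If all classes are tied, then $M^s=M$. Lifting $C_L$ in an ordering of $M^s$ gives $M^{s'}$, where $s'$ results from lifting $L$ in the corresponding preorder of $s$.

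In this subsection, an \emph{occurrence} is an occurrence of a subformula. Its \emph{children} are its maximal proper subformula occurrences, including those in tests.

\begin{definition}[Rounded run]
The rounded run of a formula from a state $s$ gives each occurrence $\chi$ a state $s_\chi$, a set $X_\chi\subseteq W$, and the label $L_\chi=\{j:C_j\cap X_\chi\neq\emptyset\}$. The root has state $s$.
\begin{itemize}
\item If the main construct of $\chi$ is static, its children have state $s_\chi$. The set $X_\chi$ is the truth set of $\chi$ in $M^{s_\chi}$ when each child $\chi'$ is interpreted as $C_{L_{\chi'}}$.
\item If $\chi=[\circ\,\varphi]\psi$, then $\varphi$ has state $s_\chi$. The state of $\psi$ results from $s_\chi$ by lifting $L_\varphi$ in the preorder named by $\circ$, and $X_\chi=C_{L_\psi}$.
\end{itemize}
\end{definition}

We always run $\Phi$ from the state in which all classes are tied. If no set $X_\chi$ splits a class, then $X_\chi=C_{L_\chi}$ for all $\chi$. By induction on $\chi$, the set $X_\chi$ is then the truth set of $\chi$ in $M^{s_\chi}$. Hence
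\begin{equation}\label{eq:exact}
\text{if no $X_\chi$ splits a class, then $X_\Phi$ is the truth set of $\Phi$ in $M$.}
\end{equation}

Let $N$ be $n2^R$ times the number of states, so that $N\leq n\,2^{O(R\log R)}$. We describe rounded runs by a balancing argument in the manner of \cite{Brent}.

\begin{lemma}\label{lem:round}
For each occurrence $\chi$ in $\Phi$ there is an $\FO^3$-formula of length $N^{O(\log n)}$, using the predicates $C_j$, that defines $X_\chi$ for every model and every partition.
\end{lemma}
\begin{proof}
A \emph{piece} is obtained from a subformula of $\Phi$ by replacing some occurrences by leaves of the form $C_L$. Its \emph{weight} is the number of its occurrences other than these leaves. A \emph{report} on a piece is a statement of the form ``in its rounded run from $s$, such an occurrence has state $s'$ and label $L$''. We show that all reports on pieces of weight at most $m$ are expressed by $\FO^3$-sentences of some length $b(m)$, where
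\begin{equation}\label{eq:rec}
b(0)\leq N^{O(1)},\qquad b(m)\leq N^{O(1)}\,b(\lfloor m/2\rfloor).
\end{equation}
A piece of weight $0$ is a single leaf $C_L$, and its label depends only on which classes are empty.

Consider next a piece $\chi$, run from a given state, and suppose that all reports on its children have length at most $b$. We claim that $X_\chi$ and all reports on $\chi$ can be expressed in length $N^{O(1)}b$.

Suppose that the main construct of $\chi$ is static. For a child $\chi'$, the set $C_{L_{\chi'}}$ is defined by the disjunction over $L$ of ``$\chi'$ has label $L$ and $x\in C_L$''. Substitute these formulas, and the definitions of the orderings, into the standard translation of the main construct, which has length $O(n)$. This defines $X_\chi$. Its label is given by the $R$ sentences $\exists x\,(C_j(x)\wedge X_\chi(x))$, and reports about lower occurrences are reports on the children. If instead $\chi$ is a revision, take a disjunction over the label of the input. This label fixes the state of the scope, and all that remains is given by reports on the two children. The claim follows.

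Now let $\varphi$ be a piece of weight $m\geq1$, run from $s$. Choose a minimal occurrence $\chi$ of weight greater than $m/2$. Its children have weight at most $m/2$, so the claim applies with $b=b(\lfloor m/2\rfloor)$. Let $\varphi_L$ be $\varphi$ with $\chi$ replaced by $C_L$. It has weight less than $m/2$.

The state at the position of $\chi$ does not depend on the formula standing there. Moreover, if $L=L_\chi$, then the leaf $C_L$ has label $L$, so the runs of $\varphi$ and $\varphi_L$ agree outside $\chi$. A report on $\varphi$ is therefore equivalent to the disjunction, over all $s'$ and $L$, of the conjunction of three statements:
\begin{itemize}
\item in the run of $\varphi_L$ from $s$, the new leaf has state $s'$ and label $L$;
\item in the run of $\chi$ from $s'$, the root has label $L$;
\item the occurrence in question has the reported state and label, in the second of these runs if it lies within $\chi$, and in the first otherwise.
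\end{itemize}
This proves (\ref{eq:rec}), so all reports have length $N^{O(\log n)}$. To define $X_\chi$ in the run of $\Phi$, take a disjunction over the state of $\chi$ and use the claim once more.
\end{proof}

\subsection{Combining the Two Cases}

The last step is to define a partition to which either Lemma~\ref{lem:four} or (\ref{eq:exact}) applies.

\begin{theorem}\label{thm:upper}
Let $\Agt$ be fixed.
\begin{enumerate}
\item Every $\DLCAC$-formula of length $n\geq2$ is equivalent to an $\FO^4$-formula of length $2^{O(\log^4n)}$.
\item Let $\Theta$ be a finite set of static formulas. Every formula $[\circ_1\theta_1]\cdots[\circ_k\theta_k]\theta_0$ with $k\geq1$ and $\theta_0,\dots,\theta_k\in\Theta$ is equivalent to an $\FO^4$-formula of length $O(k)$, where the constant depends on $\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the register program of Lemma~\ref{lem:reg} for the given formula $\Phi$. Let $R=O(\log n)$ and $\alpha(x)$ be the number and the formula that Lemma~\ref{lem:four} provides for it.

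Start with $C_1=W$ and all other classes empty. For $j=2,\dots,R$, perform the following round. If, in the rounded run of $\Phi$ for the current partition, some $X_\chi$ splits some class $C_h$, take the first such pair $(\chi,h)$ in a fixed enumeration and move $X_\chi\cap C_h$ to $C_j$. Otherwise change nothing.

If every round finds a split, all $R$ final classes are non-empty, and $\alpha$ defines the truth set of $\Phi$. If some round finds none, the partition never changes again. Then some final class is empty, and by (\ref{eq:exact}) the truth set of $\Phi$ is $X_\Phi$. Let $\kappa$ be the sentence $\bigwedge_j\exists x\,C_j(x)$. For the final partition, $\Phi$ is thus equivalent to
\begin{equation}\label{eq:final}
(\kappa\wedge\alpha(x))\vee(\neg\kappa\wedge X_\Phi(x)).
\end{equation}

By Lemma~\ref{lem:round}, the classes after a round are defined from the classes before it by $\FO^3$-formulas of length $N^{O(\log n)}$. Substituting a formula with one free variable for a unary predicate needs no new variables, since variable names can be permuted. So the final classes have $\FO^3$-definitions of length $N^{O(R\log n)}$ in the original vocabulary. We substitute these in (\ref{eq:final}). As $\log N=O(\log^2n)$ and $\alpha$ has length $n^{O(\log n)}$, the result has length $2^{O(\log^4n)}$. This proves the first item.

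For the second item, use instead the register program that performs the $k$ revisions in turn, overwriting the orderings. It has a bounded number of registers and $O(k)$ assignments. So $R$ can be taken to depend on $\Theta$ only, and $\alpha$ has length $O(k)$. It suffices to bound the length of the definitions of one round and of $X_\Phi$ independently of $k$.

Call \emph{candidates} the formulas that define the sets $C_L$, together with those that define $X_\chi$ for a static occurrence $\chi$, a given state and given labels of its children. Every static occurrence is a subformula of a member of $\Theta$, possibly prefixed by some $\delta_\circ$. So the candidates belong to a finite list that depends only on $\Theta$.

Consider the sentences saying that a candidate, or its complement, meets a class. Their truth values determine all states and labels in the run of $\Phi$. Hence they determine which candidate defines each $X_\chi$, and which split comes first. The classes after one round, and the set $X_\Phi$, are therefore defined by Boolean combinations of the candidates and these sentences. In disjunctive normal form, such combinations have bounded length. The number of rounds is bounded too, so (\ref{eq:final}) has length $O(k)$ after substitution.
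\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

Over the class of all models, the worst-case cost of eliminating the revision operators of $\DLCAC$ is $2^{\Theta(n)}$, whether the target is $\DLCA$, its extension by program complement, or $\FO^3$. For a fixed set of agents it is at most quasi-polynomial in $\FO^4$. Since a quantifier of $\FO^4$ leaves at most three variables free, the limit of two free variables in Theorem~\ref{thm:lower} cannot be raised either. We leave three questions open.

\paragraph{Polynomial translations}
We do not know whether every $\DLCAC$-formula has an $\FO^4$-equivalent of polynomial length.

\paragraph{One agent and finite models}
Theorem~\ref{thm:lower} uses a model that is infinite and whose orderings are not well-founded. Proposition~\ref{prop:finite} reaches finite models with two agents and with $\DLCA$ as the target. We have no corresponding bound for one agent, nor for $\FO^3$ on finite models.

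\paragraph{Iteration}
Common knowledge and common belief call for the Kleene star. An iterated program can use one test arbitrarily often, so Lemma~\ref{lem:inv} does not cover it. Whether the star permits a shorter elimination is open.

\begin{thebibliography}{17}

\bibitem{Avigad} J.~Avigad. Eliminating definitions and Skolem functions in first-order logic. \emph{ACM Transactions on Computational Logic}, 4(3):402--415, 2003.

\bibitem{BKS} C.~Berkholz, D.~Kuske, and C.~Schwarz. Modal logic is more succinct iff bi-implication is available in some form. In \emph{Proceedings of STACS}, 2024.

\bibitem{Brent} R.~P. Brent. The parallel evaluation of general arithmetic expressions. \emph{Journal of the ACM}, 21(2):201--206, 1974.

\bibitem{DK} D.~Danielski and E.~Kiero\'nski. Unary negation fragment with equivalence relations has the finite model property. In \emph{Proceedings of LICS}, 2018. Extended version: arXiv:1802.01318.

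\bibitem{FR} J.~Ferrante and C.~W. Rackoff. \emph{The Computational Complexity of Logical Theories}. Lecture Notes in Mathematics 718. Springer, 1979.

\bibitem{French} T.~French, W.~van der Hoek, P.~Iliev, and B.~Kooi. On the succinctness of some modal logics. \emph{Artificial Intelligence}, 197:56--85, 2013.

\bibitem{GS} M.~Grohe and N.~Schweikardt. The succinctness of first-order logic on linear orders. \emph{Logical Methods in Computer Science}, 1(1), 2005.

\bibitem{HK} L.~Hella and A.~Kuusisto. One-dimensional fragment of first-order logic. In \emph{Advances in Modal Logic 10}, 2014.

\bibitem{Hodges} W.~Hodges. \emph{Model Theory}. Cambridge University Press, 1993.

\bibitem{Lorini} E.~Lorini. A qualitative theory of cognitive attitudes and their change. arXiv:2102.11025, 2021.

\bibitem{Lutz} C.~Lutz. Complexity and succinctness of public announcement logic. In \emph{Proceedings of AAMAS}, 2006.

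\bibitem{SU} R.~Sethi and J.~D. Ullman. The generation of optimal code for arithmetic expressions. \emph{Journal of the ACM}, 17(4):715--728, 1970.

\bibitem{UN} Y.~Uezato and Y.~Nakamura. An exponential succinctness gap between three-variable logic and the calculus of relations. arXiv:2609.26778, 2026.

\bibitem{vB} J.~van Benthem. Dynamic logic for belief revision. \emph{Journal of Applied Non-Classical Logics}, 17(2):129--155, 2007.

\bibitem{vBL} J.~van Benthem and F.~Liu. Dynamic logic of preference upgrade. \emph{Journal of Applied Non-Classical Logics}, 17(2):157--182, 2007.

\bibitem{LCC} J.~van Benthem, J.~van Eijck, and B.~Kooi. Logics of communication and change. \emph{Information and Computation}, 204(11):1620--1662, 2006.

\bibitem{VS} H.~Vinall-Smeeth. From quantifier depth to quantifier number: separating structures with $k$ variables. arXiv:2311.15885, 2023.

\end{thebibliography}
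\end{document}
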